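\documentclass[notitlepage,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Direct Mechanisms Suffice for Mixed-Strategy Nash Implementation
with Lotteries, Transfers, and Three or More Agents}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study full implementation under complete information, with finitely many
states, quasilinear expected utility, lotteries, and transfers. Chen, Kunimoto,
Sun, and Xiong (2022) show that Maskin monotonicity characterizes mixed-strategy
Nash implementation by finite mechanisms in this setting. We prove that, with
three or more agents, every Maskin-monotonic social choice function is
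implemented by a \emph{direct} mechanism. Each agent reports one state,
truth-telling is an equilibrium, and every mixed-strategy equilibrium yields
exactly the desired outcome with no additional transfer. No product structure is
imposed on the state space. Transfers off the equilibrium may be large and need
not balance. The result fails with two agents, and in the worst case no agent's
message set can be made smaller than the set of states.
\end{abstract}

\section{Introduction}

A designer wishes to select an outcome that depends on a state which the agents
know and she does not. The most obvious procedure is to ask each of them what the
state is. By the revelation principle, this loses nothing if she needs only
\emph{one} equilibrium to deliver the right outcome. If she needs \emph{every}
equilibrium to do so, the principle gives no such guarantee, and the standard
constructions add messages whose purpose is to upset unwanted equilibria. Maskin
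(1999) adds an integer. Chen, Kunimoto, Sun, and Xiong (2022; hereafter CKSX)
show that, with lotteries and transfers, a finite mechanism implements any
Maskin-monotonic social choice function (SCF) in mixed-strategy Nash equilibria.
Their agents announce a type profile, which need not correspond to a state, and
make a separate announcement of their own type.

We show that the added messages are unnecessary when there are at least three
agents. The environment is that of the main theorem of CKSX: finitely many
states, quasilinear expected utility, and unrestricted transfers off the
equilibrium. Our main result (Theorem~\ref{main}) states that Maskin
monotonicity is necessary and sufficient for exact mixed-strategy Nash
implementation by a direct mechanism in which truth-telling is an equilibrium.
With $N$ states and $I$ agents, each agent has $N$ messages, against as many as
$N^{I+1}$ in CKSX. For all $N\geq I$, some SCF requires $N$ messages for every
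agent (Proposition~\ref{lower}). With two agents, direct mechanisms do not
suffice even for pure-strategy implementation (Proposition~\ref{two}).

The difficulty is that one report must do two jobs. An agent should reveal his
own type, and he should confirm what the others reveal about theirs. Unless the
state space is a product of type spaces, he may be unable to change one part of
his report without changing the rest, so the two incentives interfere. We elicit
the state one coordinate at a time. An agent is paid a large reward for
confirming the types of the agents before him, is screened on his own type by a
menu, and receives a very small reward for confirming the types of the agents
after him. With exactly three agents there is a further obstacle, because two
agents who disagree have no majority. We overcome it by choosing the order of the
agents and reassigning the messages that they use to challenge a false report.

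Section~\ref{lit} discusses earlier work and Section~\ref{pre} sets out the
model. Section~\ref{result} proves the main result and shows that it is tight.
Section~\ref{end} concludes. Proofs not given in the text are in the appendix.

\section{Related Literature}\label{lit}

The closest results are in CKSX, whose work responds to the critique of integer
games in Jackson (1992).\footnote{Numbered results of CKSX refer to the arXiv
version of October 2021.} Their Theorem 1 uses an indirect finite mechanism. With
three or more agents, they obtain a direct mechanism in two special cases: when
only pure-strategy equilibria count (their Proposition 1), and when every type
profile is a state (their Proposition 2). Theorem~\ref{main} removes both
restrictions, and so implies both propositions as well as their Theorem 1 for
$I\geq3$.

We borrow two ideas from CKSX. One is to mix a weakly truthful challenge scheme,
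which they credit to Phil Reny, with the strictly truthful dictator lotteries of
Abreu and Matsushima (1992). Lemma~\ref{menu} is a version of this device. The
other is their ``contagion of truth,'' which builds on Abreu and Matsushima
(1994): once an agent reveals his type, transfers induce the others to repeat it.

Banerjee, Chen, and Sun (2025) extend the theorem of CKSX to correlated
equilibrium, using a mechanism in which each agent announces two type profiles.
They strengthen the solution concept, whereas we restrict the mechanism, and
neither statement contains the other.

Full implementation by direct mechanisms has been obtained in other models.
Banerjee, Chen, and Sun (2023) have agents submit hard evidence along with a
state. Matsushima (2002) studies virtual implementation with four or more agents
on restricted domains in which every agent's ranking identifies the state. Under
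incomplete information, Oll\'ar and Penta (2017) exploit restrictions on beliefs,
and Whitmeyer (2026) approximates a principal's payoff by direct mechanisms with
a unique equilibrium when values are private and independent. Finally, Saijo
(1988), Reichelstein and Reiter (1988), and Segal (2010) study how small the
message spaces for Nash implementation can be. Our results determine the
worst-case number of messages per agent, as a function of the number of states,
in the environment of CKSX with $N\geq I\geq3$.

\section{Preliminaries}\label{pre}

\subsection{Environment}

There are agents $1,\dots,I$, a finite set $\Theta$ of $N$ states, and a set $A$
of alternatives. An allocation is an element of $X=\Delta(A)\times\mathbb{R}^I$,
where $\Delta(A)$ is the set of lotteries with countable support. At state
$\theta$, agent $i$ values $(\ell,p_1,\dots,p_I)$ at $v_i(\ell,\theta)+p_i$,
where $v_i(\cdot,\theta)$ is a bounded expected utility function. The state is
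common knowledge among the agents. An SCF is a map $f:\Theta\to X$. We write
$\ell^\theta$ for the lottery in $f(\theta)$.

Fix $a_0\in A$ and normalize $v_i(a_0,\theta)=0$, which changes no preference.
The \emph{type} of agent $i$ at $\theta$ is the function
$\theta_i=v_i(\cdot,\theta)$, and $\Theta_i$ is the set of his types. By the
normalization, the difference of two distinct types is not constant.

\subsection{Mechanism and Solution}

A mechanism consists of message sets $M_i$, an outcome function
$g:\times_iM_i\to X$, and transfer rules $\tau_i:\times_jM_j\to\mathbb{R}$. Agent
$i$'s payoff is his utility from $g(m)$ plus $\tau_i(m)$. The mechanism is
\emph{direct} if $M_i=\Theta$, $g(\theta,\dots,\theta)=f(\theta)$, and
$\tau_i(\theta,\dots,\theta)=0$ for all $i$ and $\theta$.

\begin{definition}\label{def}
A finite mechanism \textbf{implements $f$ in mixed-strategy Nash equilibria} if,
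at every state $\theta$, (i) it has a pure-strategy Nash equilibrium, and (ii)
every profile $m$ in the support of a mixed-strategy Nash equilibrium satisfies
$g(m)=f(\theta)$ and $\tau_i(m)=0$ for all $i$. A direct mechanism does so
\textbf{truthfully} if, in addition, $(\theta,\dots,\theta)$ is a Nash
equilibrium at every $\theta$.
\end{definition}

Conditions (i) and (ii) are those of CKSX. Pure-strategy implementation imposes
(ii) only on pure-strategy equilibria.

\subsection{Maskin Monotonicity}

A type $t\in\Theta_i$ \emph{challenges} a state $\gamma$ if some allocation is
weakly worse than $f(\gamma)$ for type $\gamma_i$ and strictly better than
$f(\gamma)$ for type $t$. With transfers,
\begin{equation}\label{ch}
t\text{ challenges }\gamma\iff
\ell^\gamma\text{ does not maximize }t-\gamma_i\text{ over }\Delta(A).
\end{equation}
For one direction, subtract the two inequalities. For the other, take a lottery
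with a larger value of $t-\gamma_i$ and add the transfer that makes $\gamma_i$
indifferent. Thus whether $t$ challenges $\gamma$ depends on $\gamma$ only
through $\gamma_i$ and $f(\gamma)$, and $\gamma_i$ never challenges $\gamma$.

\begin{definition}
An SCF $f$ satisfies \textbf{Maskin monotonicity} if, whenever
$f(\gamma)\neq f(\theta)$, the type $\theta_i$ of some agent $i$ challenges
$\gamma$.
\end{definition}

The condition is necessary for implementation (Maskin, 1999). If
$f(\gamma)\neq f(\theta)$, a pure-strategy equilibrium at $\gamma$ must admit a
profitable deviation at $\theta$, and that deviation supplies the required
allocation.

\section{Main Result}\label{result}

\begin{theorem}\label{main}
In the environment of Section~\ref{pre}, suppose that there are at least three
agents. An SCF is truthfully implementable in mixed-strategy Nash equilibria by a
direct mechanism if and only if it satisfies Maskin monotonicity.
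\end{theorem}

Only sufficiency remains to be shown, so let $f$ be Maskin-monotonic.
Section~\ref{mech} constructs the mechanism for $I\geq4$, and Section~\ref{pf}
proves that it implements $f$. Section~\ref{three} adapts both to $I=3$.
Section~\ref{tight} contains the negative results.

\subsection{The Mechanism}\label{mech}

States with the same type profile have the same outcome under $f$. We treat
reports of such states as copies of one message. This is harmless, since an
equilibrium of a game with duplicated messages projects to an equilibrium of the
original game. We may therefore assume that $\Theta\subseteq\times_i\Theta_i$.

\subsubsection{Menus}

Call a lottery \emph{interior} if it maximizes no difference $t-s$ of two
distinct types of the same agent. A mixture that puts positive weight on a
nonmaximizer is a nonmaximizer. Hence an interior lottery $\ell^\circ$ exists
(average one nonmaximizer for each difference), and every mixture with positive
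weight on an interior lottery is interior. An \emph{offer} to agent $i$ is a pair
$(\ell,p)\in\Delta(A)\times\mathbb{R}$. Its value to type $t$ is $t(\ell)+p$.

\begin{lemma}\label{menu}
Fix $s\in\Theta_i$, $r\in\mathbb{R}$, and a nonempty finite set
$L\subseteq\Delta(A)$. Call $(\ell,r-s(\ell))$, for $\ell\in L$, an \emph{anchor
offer}. Call $t\in\Theta_i$ \emph{active} if no element of $L$ maximizes $t-s$
over $\Delta(A)$. There are offers $z(t)$, $t\in\Theta_i$, with interior
lotteries such that:
\begin{enumerate}
\item[(a)] every type $t$ strictly prefers $z(t)$ to $z(t')$ for $t'\neq t$;
\item[(b)] an active type $t$ strictly prefers $z(t)$ to every anchor offer;
\item[(c)] an inactive type $t$ strictly prefers his best anchor offer to $z(t)$.
\end{enumerate}
\end{lemma}

\subsubsection{Message Space}

Agent $i$ reports a state $m_i$, whose $j$th coordinate is $m_{i,j}$. The
\emph{level} $\kappa(\cdot)$ of a list of states is the first coordinate in which
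they are not all equal. It is $I+1$ if the states are identical.

A profile $m$ is \emph{quiet with claim} $\gamma\in\Theta$ if every agent $j$
satisfies
\[
m_j=\gamma,\qquad\text{or}\qquad
\kappa(m_j,\gamma)=j\ \text{ and }\ m_{j,j}\text{ does not challenge }\gamma .
\]
In the second case we say that $j$ \emph{departs}. Unanimous profiles are quiet.
A profile that is not quiet is \emph{noisy}.

A \emph{line} of agent $i$ is a list $n=m_{-i}$ of the other agents' messages.
The profile in which $i$ sends $\beta$ against $n$ is written $(\beta,n)$. The
line is a \emph{menu line} if $\kappa(n)\geq i$, and a \emph{reward line}
otherwise. All lines of agent 1 are menu lines.

Each menu line has an \emph{anchor type} $s(n)\in\Theta_i$. For $i\geq2$, it is
$m_{1,i}$. For $i=1$, it is the type that occurs at least twice among
$m_{2,1},m_{3,1},m_{4,1}$, or $m_{2,1}$ if all three differ. On a menu line, a
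message $\beta$ \emph{conforms} if $\kappa(\beta,n)\geq i$. It is an
\emph{anchor} if it conforms and $\beta_i=s(n)$. Anchors exist, since the message
from which $s(n)$ is read is one.

\begin{lemma}\label{quiet}
Let $m$ be quiet with claim $\gamma$.
\begin{enumerate}
\item[(a)] We have $m_{j,h}=\gamma_h$ for $h<j$, and $f(\gamma)=f(m_I)$. If
$m_{1,1}=m_{j,1}$ for some $j\geq2$, then $\gamma=m_1$.
\item[(b)] If $h$ is the first agent who departs, then $\kappa(m)=h$, and every
$i\neq h$ has $m_{i,h}=\gamma_h\neq m_{h,h}$ and $\kappa(m_{-i})=h$.
\item[(c)] Suppose $n=m_{-i}$ is a menu line. Then $m_i$ conforms, $\gamma$ is an
anchor, and $(\gamma,n)$ is quiet. The claims of all quiet profiles on $n$ have
the same outcome. If $\lambda$ conforms and is not an anchor, then $(\lambda,n)$
is quiet if and only if $\lambda_i$ does not challenge $\gamma$.
\end{enumerate}
\end{lemma}

\subsubsection{Allocation Rule}\label{alloc}

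If $m$ is quiet with claim $\gamma$, set $g(m)=f(\gamma)$. By
Lemma~\ref{quiet}(a), the choice of claim does not matter. If $m$ is noisy, set
$g(m)=(\ell(m),0,\dots,0)$, where the interior lottery $\ell(m)$ is determined as
follows.

Start with $\ell(m)=\ell^\circ$ and proceed in rounds $i=I,I-1,\dots,1$. In round
$i$, take each menu line $n$ of agent $i$ and apply Lemma~\ref{menu} with these
data:
\begin{itemize}
\item $s=s(n)$;
\item $L$ is the set of lotteries currently assigned to the profiles $(\beta,n)$,
quiet or noisy, in which $\beta$ is an anchor;
\item $r$ is the utility of $f(\gamma)$ to type $s$ if the line contains a quiet
profile with claim $\gamma$, and $r=0$ otherwise.
\end{itemize}
Let $z_n$ denote the resulting offers. Attach an offer to each message $\beta$:
\begin{enumerate}
\item If $(\beta,n)$ is quiet with claim $\gamma$, the offer is $\ell^\gamma$
together with $i$'s transfer in $f(\gamma)$. By Lemma~\ref{quiet}(c), this is an
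anchor offer.
\item If $(\beta,n)$ is noisy and $\beta$ is an anchor, the offer is the anchor
offer with lottery $\ell(\beta,n)$.
\item Otherwise the offer is $z_n(\beta_i)$, and we reset $\ell(\beta,n)$ to the
lottery in this offer.
\end{enumerate}

A profile $m$ on a menu line of agent $j$ is not reset in any later round $h<j$.
To see this, suppose that $m_{-h}$ is also a menu line. The lists $m_{-j}$ and
$m_{-h}$ share a third agent, so $\kappa(m)\geq h$ and $m_h$ conforms. All agents
other than $j$ agree on coordinate $h$. They include agent 1 and at least two of
agents 2, 3, and 4. Hence $m_{h,h}=s(m_{-h})$, and $m_h$ is an anchor. Thus the
lottery in every offer is the one that is finally implemented. The fourth agent
is needed only here, for $h=1$.

\subsubsection{Transfer Rule}\label{transfer}

At quiet profiles, $\tau_i=0$ for all $i$. Let $m=(\beta,n)$, where $n$ is a line
of agent $i$.

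Suppose first that $n$ is a menu line. Put $w(k)=I+1-k$ and $h=\kappa(m)$, and
define
\[
\varphi_i(m)=
\begin{cases}
0, & \text{if }h\in\{i,I+1\};\\
w(\kappa(n)), & \text{if }h\notin\{i,I+1\}\text{ and }\beta_h=m_{h,h};\\
w(\kappa(n))-w(h), & \text{if }h\notin\{i,I+1\}\text{ and }\beta_h\neq m_{h,h}.
\end{cases}
\]
Then $|\varphi_i|\leq I$, and $\varphi_i=0$ at quiet profiles by
Lemma~\ref{quiet}(b). If $m$ is noisy, $\tau_i(m)$ is the transfer in $i$'s offer
plus $\rho\varphi_i(m)$. On a menu line, therefore, $i$'s payoff always equals the
value of his offer plus $\rho\varphi_i$.

Suppose next that $n$ is a reward line, and let $h=\kappa(n)<i$. Say that $\beta$
\emph{follows} if it agrees with $m_h$ in coordinates $1,\dots,h$. By
Lemma~\ref{quiet}(b), a message that follows gives a noisy profile. If $m$ is
noisy, set $\tau_i(m)=R$ if $\beta$ follows and $\tau_i(m)=B$ otherwise.

We choose the constants in the following order. Let $\delta\in(0,1]$ be at most
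every positive difference between the values, to any type, of two offers on the
same menu line. Put $\rho=\delta/(2I)$. Let $C\geq1$ bound the absolute value of
all $v_i$, all payoffs at quiet profiles, and all payoffs of an agent on his menu
lines, at every state. Put $B=2C+1$. Choose $\varepsilon\in(0,1)$ with
$(1-\varepsilon)\rho-2C\varepsilon\geq\rho/2$. Finally, choose $R$ so large that
\begin{equation}\label{R}
\frac{\varepsilon R}{N}\geq B+2C+1
\qquad\text{and}\qquad
(1-\xi)\frac{\rho}{2}>2C\xi,\quad\text{where }\xi=\frac{N(B+2C)}{R}.
\end{equation}

All payoffs lie in $[-C,R+C]$, and they are at most $B+C$ for an agent who does
not follow. On a reward line, a noisy profile pays at least $1$ more than a quiet
one. A deviation from a quiet profile loses at most $2C$. By (\ref{R}), a
deviation is profitable if it gains at least $\rho/2$ with probability at least
$1-\xi$ and never loses more than $2C$.

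\subsection{Proof of Theorem~\ref{main} with Four or More Agents}\label{pf}

Fix the true state $\theta$. Let $T_k$ be the set of states that agree with
$\theta$ in coordinates $1,\dots,k$, so that $T_0=\Theta$ and $T_I=\{\theta\}$.
Let $\mu$ be the mixed message that equals $\theta$ with probability
$1-\varepsilon$ and is uniform on $T_1$ otherwise. Write $D_i(\lambda,\beta;n)$
for agent $i$'s gain from sending $\lambda$ instead of $\beta$ against $n$. A menu
line $n$ is a \emph{tie} for $\beta$ if $(\beta,n)$ is quiet and $\theta_i$ does
not challenge its claim.

The first two lemmas describe the incentives to reveal one's own type and to
repeat the types of others.

\begin{lemma}\label{own}
Let $n$ be a menu line of agent $i$.
\begin{enumerate}
\item[(a)] If $\lambda$ conforms and $\lambda_i=\theta_i$, its offer is a best
offer on the line for type $\theta_i$. If, in addition, $\beta$ conforms and
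$\beta_i\neq\theta_i$, then
\[
D_i(\lambda,\beta;n)\geq\rho\varphi_i(\lambda,n)
+\tfrac{\delta}{2}\,\mathbf{1}\{n\text{ is not a tie for }\beta\}.
\]
\item[(b)] If $(\beta,n)$ is quiet and $\theta_i$ challenges its claim, then
$D_i(\theta,\beta;n)\geq\delta/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{follow}
Let $n$ be a line of agent $i$.
\begin{enumerate}
\item[(a)] Suppose that $n$ is a menu line, $k\neq i$, all messages in $n$ lie in
$T_{k-1}$, and $m_k\in T_k$. If $\beta\in T_{k-1}\setminus T_k$, then
$D_i(\theta,\beta;n)\geq\rho$ and $D_i(\mu,\beta;n)\geq\rho/2$.
\item[(b)] If $n$ is a reward line, $m_1\in T_1$, and $\beta$ does not follow,
then $D_i(\mu,\beta;n)\geq1$.
\end{enumerate}
\end{lemma}

Since $\varphi_k$ can be negative, agent $k$ might misreport his type in order to
avoid it. The next lemma shows that he has no need to do so.

\begin{lemma}\label{greedy}
Suppose that the agents other than $k$ randomize independently, and let $G$ be
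the event that all their messages lie in $T_{k-1}$. There is $\lambda\in T_k$
with $\E[\varphi_k(\lambda,n)\mathbf{1}_G]\geq0$.
\end{lemma}

Truth-telling is an equilibrium. Against $n=(\theta,\dots,\theta)$, the message
$\theta$ obtains a best offer by Lemma~\ref{own}(a) and has $\varphi_i=0$, while
every message has $\varphi_i\leq0$.

Now fix any Nash equilibrium $\sigma$ at $\theta$, with support
$S=\times_iS_i$. We show that agent 1 rarely disagrees with a consensus about his
type (Step 1), that every profile in $S$ is quiet (Step 2), and that its outcome
is $f(\theta)$ (Step 3). Since quiet profiles have $\tau_i=0$, this proves the
theorem for $I\geq4$. All lines considered in these steps have positive
probability under $\sigma$.

\subsubsection*{Step 1: Rare Departures}

\begin{claim}\label{rare}
If agents $2,\dots,I$ all report the same first coordinate $s$ with probability
one, then $\Pr(m_{1,1}\neq s)\leq\xi$.
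\end{claim}

\begin{proof}
Agent 2 faces a reward line exactly when $m_{1,1}\neq s$, and he never follows.
His payoff is thus at most $B+C$. A message drawn uniformly from $\Theta$ equals
$m_1$ with probability $1/N$, so it earns at least
$-C+R\Pr(m_{1,1}\neq s)/N$.
\end{proof}

\subsubsection*{Step 2: Every Profile Is Quiet}

Suppose that $S$ contains a noisy profile. We prove the following statement by
induction on $k=0,\dots,I$.
\begin{quote}
$P(k)$: If $\beta\in S_j\setminus T_k$, then $j\leq k$,
$\kappa(\beta,\theta)=j$, and every profile in $S$ with $m_j=\beta$ is quiet.
\end{quote}
Statement $P(0)$ is vacuous. Statement $P(I)$ implies that the noisy profile is
$(\theta,\dots,\theta)$, which is the desired contradiction.

Assume $P(k-1)$. Call a line \emph{regular} if all its messages lie in $T_{k-1}$.
The noisy profile lies in $T_{k-1}^I$, so every agent has a regular line. Also,
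$S_j\subseteq T_{k-1}$ for $j\geq k$. If $k=1$, all lines are regular. If
$k\geq2$, then $S_j\subseteq T_1$ for $j\geq2$, and Claim~\ref{rare} gives
\begin{equation}\label{xi}
\Pr(m_1\notin T_1)\leq\xi .
\end{equation}

\begin{claim}\label{irr}
Let $n$ be an irregular line of agent $i$, let $\beta\in S_i\cap T_{k-1}$, and
let $\lambda\in T_{k-1}$. Then $(\beta,n)$ is quiet and $\kappa(n)<k$. If $i<I$ or
$f(\lambda)=f(\beta)$, then $D_i(\lambda,\beta;n)\geq0$.
\end{claim}

\begin{proof}
Let $h$ be the first agent whose message in $n$ is outside $T_{k-1}$. By
$P(k-1)$, the profile $(\beta,n)$ is quiet, $h<k$, and
$m_h\in T_{h-1}\setminus T_h$, while all other messages lie in $T_h$. Hence
$\kappa(n)=h$.

If $h<i$, then $n$ is a reward line. Either $(\lambda,n)$ is noisy and the gain is
positive, or it is quiet and has the same outcome as $(\beta,n)$ by
Lemma~\ref{quiet}(a). If $h>i$, then $n$ is a menu line with $s(n)=\theta_i$, and
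$\beta$ and $\lambda$ are both anchors. Their offers have equal value to
$\theta_i$. Both profiles have level $h$ and $\beta_h=\lambda_h$, so they have the
same $\varphi_i$.
\end{proof}

\begin{claim}\label{lead}
If $S_k\not\subseteq T_k$, then $P(k)$ holds.
\end{claim}

\begin{proof}
Let $\beta\in S_k\setminus T_k$. The regular lines of agent $k$ are menu lines on
which every message in $T_{k-1}$ conforms. We first show that all of them are
ties for $\beta$.

\emph{Case 1: $k<I$ or $f(\beta)=f(\theta)$.} Take $\lambda$ from
Lemma~\ref{greedy}; if $k=I$, then $\lambda=\theta$. Switching to $\lambda$ loses
nothing on irregular lines, by Claim~\ref{irr}. By Lemma~\ref{own}(a), the
expected gain is therefore at least $\delta/2$ times the probability of a regular
line that is not a tie. This probability must be zero.

\emph{Case 2: $k=I$ and $f(\beta)\neq f(\theta)$.} We show that switching to
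$\theta$ is profitable, so that this case cannot occur. If a regular line were a
tie, its claim $\gamma$ would lie in $T_{I-1}$, and no true type would challenge
it. Monotonicity and Lemma~\ref{quiet}(a) would give
$f(\theta)=f(\gamma)=f(\beta)$. So no regular line is a tie. Since
$\varphi_I(\theta,n)=0$ on regular lines, the gain there is at least $\delta/2$.
Irregular lines are reward lines. On one with $m_1\in T_1$, the profile
$(\theta,n)$ is noisy, because otherwise Lemma~\ref{quiet}(a) would give
$f(\theta)=f(m_1)=f(\beta)$. The gain there is at least $1$. On the remaining
lines the loss is at most $2C$. Now apply (\ref{xi}) and (\ref{R}).

It follows that every profile in $S$ with $m_k\notin T_k$ is quiet. On a regular
line $n$, the quiet profile $(\beta,n)$ has level at least $k$. By
Lemma~\ref{quiet}(b), all messages in $n$ have the same $k$th coordinate. The
regular lines form a product set with at least two factors, so this coordinate is
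the same type $s$ on all of them.

Suppose that $s\neq\theta_k$. On a regular line, every message in $T_k$ then
conforms and is not an anchor. Since the line is a tie, such a message gives a
quiet profile by Lemma~\ref{quiet}(c). Thus all of $S$ is quiet, contrary to our
assumption. Hence $s=\theta_k$, that is, $S_j\cap T_{k-1}\subseteq T_k$ for all
$j\neq k$. This establishes $P(k)$.
\end{proof}

\begin{claim}\label{cont}
If $S_k\subseteq T_k$, then $P(k)$ holds.
\end{claim}

\begin{proof}
It suffices to rule out $\beta\in S_i\cap(T_{k-1}\setminus T_k)$ for $i\neq k$.

Let $i<k$. His regular lines are menu lines, so switching to $\theta$ gains at
least $\rho$ on them by Lemma~\ref{follow}(a). It loses nothing elsewhere by
Claim~\ref{irr}. The switch is profitable.

Let $i>k$, and consider switching to $\mu$ on a line with $m_1\in T_1$. If it is a
menu line, it is regular by Claim~\ref{irr}, and the gain is at least $\rho/2$ by
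Lemma~\ref{follow}(a). If it is a reward line, then $\beta$ does not follow: on an
irregular line the profile is quiet, and on a regular line following requires
$\beta_k=\theta_k$. The gain is then at least $1$ by Lemma~\ref{follow}(b). Lines
with $m_1\notin T_1$ occur only if $k\geq2$. They are irregular, so the loss on
them is at most $2C$. By (\ref{xi}) and (\ref{R}), the switch is profitable.
\end{proof}

This completes the induction. Hence every profile in $S$ is quiet.

\subsubsection*{Step 3: The Right Outcome}

\begin{claim}\label{right}
Every $m\in S$ satisfies $g(m)=f(\theta)$.
\end{claim}

\begin{proof}
At every profile in $S$, agents $2,\dots,I$ report the same first coordinate.
Since $S$ is a product set, this coordinate is a constant $s$. By
Claim~\ref{rare}, $\Pr(m_{1,1}=s)\geq1-\xi>0$. Pick $\gamma^*\in S_1$ with
$\gamma^*_1=s$. For $m\in S$, the profile $(\gamma^*,m_{-1})$ has claim
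$\gamma^*$, and it shares the message $m_I$ with $m$. By Lemma~\ref{quiet}(a),
every claim of $m$ agrees with $\gamma^*$ in coordinates $1,\dots,I-1$ and has
outcome $f(\gamma^*)$.

Suppose that $f(\gamma^*)\neq f(\theta)$. Let $j$ be an agent other than $I$ whose
true type challenges $\gamma^*$ if there is one, and let $j=I$ otherwise. By
(\ref{ch}) and monotonicity, $\theta_j$ challenges every claim of every profile in
$S$. Let $j$ switch to $\theta$. On menu lines he gains at least $\delta/2$ by
Lemma~\ref{own}(b). On a reward line $n$ with $m_{1,1}=s$, the profile
$(\theta,n)$ is noisy. Otherwise its claim would be $m_1$ by
Lemma~\ref{quiet}(a), which is impossible because $\theta_j$ challenges $m_1$. So
he gains at least $1$ there. The remaining lines have probability at most $\xi$,
and he loses at most $2C$ on them. By (\ref{R}), the switch is profitable, a
contradiction.
\end{proof}

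\subsection{Proof of Theorem~\ref{main} with Three Agents}\label{three}

Let $I=3$. A line $(\alpha,\beta)=(m_2,m_3)$ of agent 1 is \emph{split} if
$\alpha_1\neq\beta_1$. A split line contains no quiet profile. It contains
$(\beta,\alpha,\beta)$, where agent 2 may need to challenge $\beta$, and
$(\alpha,\alpha,\beta)$, where agent 3 may need to challenge $\alpha$. A truthful
menu for agent 1 need not be able to accommodate both lotteries. We arrange for
two messages of agent 3 to be free of this conflict, and we pay him to use them
when agents 1 and 2 disagree.

For each state $\gamma$, let
\[
O(\gamma)=\{\beta:\beta_1\neq\gamma_1,\ f(\beta)\neq f(\gamma)\},\qquad
W(\gamma)=\{\beta\in O(\gamma):\beta_1\text{ or }\beta_2\text{ challenges }\gamma\}.
\]
Among the states in $O(\gamma)$, agent 3 is needed to challenge $\gamma$ only at
those outside $W(\gamma)$. A \emph{plan} specifies an injection
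$e_\gamma:O(\gamma)\setminus W(\gamma)\to O(\gamma)$ for each $\gamma$. Denote its
range by $E(\gamma)$. A line $(\alpha,\beta)$ is \emph{reserved} if
$\alpha\in O(\beta)$ and $\alpha_2$ challenges $\beta$. It is a \emph{conflict} if
it is reserved and $\beta\in E(\alpha)$.

\begin{lemma}\label{plan}
Suppose that every agent has at least two types. There are a numbering of the
agents, a plan, and states $\omega,\omega'$ with $\omega_1\neq\omega'_1$ such that
no conflict $(\alpha,\beta)$ has $\beta\in\{\omega,\omega'\}$.
\end{lemma}

On a line of agent 1 that is not split, let the anchor type be the common first
coordinate. If some agent has only one type, make him agent 1. No line is then
split, and Sections~\ref{mech} and~\ref{pf} apply without further change.
Otherwise, use Lemma~\ref{plan} and modify the mechanism as follows. To
\emph{fine} an agent at a profile means to attach to it the offer consisting of
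its final lottery and a transfer so low that every type strictly prefers all the
anchor offers and all the offers $z_n(\cdot)$ of that line.

\medskip\noindent\textbf{Rule 1.} In round 3, on the line $n=(\gamma,\gamma)$, the
message $e_\gamma(\beta)$ receives the offer $z_n(\beta_3)$, and the lottery is
set accordingly.

\smallskip\noindent\textbf{Rule 2.} In round 1, a split line $(\alpha,\beta)$ has
anchor type $\beta_1$ if it is reserved and $\alpha_1$ otherwise. If it is a
conflict, the lottery at $(\alpha,\alpha,\beta)$ is not reset, and agent 1 is
fined there.

\smallskip\noindent\textbf{Rule 3.} If round 1 resets the lottery at a profile on
a menu line of agent $j\in\{2,3\}$, then $j$ is fined there.

\smallskip\noindent\textbf{Rule 4.} Agent 3 receives an additional bonus $H>0$ if
$m_3\in\{\omega,\omega'\}$, $m_{1,1}\neq m_{2,1}$, and $m_{3,1}\neq m_{2,1}$.

\medskip
The constants of Section~\ref{transfer} are chosen after Rules 1--3, and $H$ is
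chosen last. The payoff bounds stated there continue to hold, except that the
upper bounds do not apply to agent 3 when he receives $H$.

The four rules concern only profiles with $m_{2,1}\neq m_{3,1}$, which are noisy.
For all other profiles, the argument at the end of Section~\ref{alloc} remains
valid. On a menu line of agent 2 or 3, the rules affect only messages whose first
coordinate differs from $m_{1,1}$. Such a message does not conform, and it
receives either one of the offers $z_n(\cdot)$ or a fine. Lemmas~\ref{quiet} and
\ref{greedy} are unaffected, and the proofs of the other lemmas give the
following.
\begin{itemize}
\item Lemma~\ref{own}(a) holds, except when $i=1$, $n$ is a conflict, and
$\lambda=m_2$.
\item Lemma~\ref{follow} holds, provided in part (b) that $\beta$ does not receive
$H$.
\item Lemma~\ref{own}(b) holds if $i=1$ or $\theta_1=m_{1,1}$. By Rule 2, it also
holds if $i=2$ and $(\theta,m_3)$ is reserved. By Rules 1 and 2, if $i=3$,
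$n=(\gamma,\gamma)$, and $\theta\in O(\gamma)\setminus W(\gamma)$, it holds with
the message $e_\gamma(\theta)$ in place of $\theta$.
\end{itemize}
In particular, truth-telling remains an equilibrium. The next claim makes the
exception to Lemma~\ref{own}(a) harmless.

\begin{claim}\label{split}
If $H$ is large enough, then at every state, in every Nash equilibrium in which
agent 1 misreports his type with positive probability, split lines have
probability zero.
\end{claim}

Fix such an $H$, a true state $\theta$, and an equilibrium. We go through the
three steps again. Step 1 uses only agent 2's payoff bounds and is unchanged.

In Step 2, let $k=1$. The proof of Claim~\ref{lead} applies, because by
Claim~\ref{split} no conflict has positive probability. In Claim~\ref{cont},
treat agent 2 first. Agents 1 and 2 then report in $T_1$ with probability one, so
agent 3 cannot receive $H$, and the argument applies to him as well. For
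$k\geq2$, statement $P(k-1)$ gives $S_2,S_3\subseteq T_1$. All deviations used in
Step 2 lie in $T_1$, so no profile affected by Rules 1--4 is reached. Thus every
profile in $S$ is quiet.

In Step 3, nothing changes if $j=1$ or $\theta_1=s$. Let $\theta_1\neq s$. If
$j=2$, then $(\theta,m_3)$ is reserved for every $m_3\in S_3$, because $m_3$ and
$\gamma^*$ share their first two coordinates and their outcome. The argument
therefore applies. If $j=3$, then $\theta\in O(\gamma)\setminus W(\gamma)$ for
every claim $\gamma$. By Lemma~\ref{quiet}(b), a menu line of agent 3 with
positive probability has the form $(\gamma,\gamma)$, where $\gamma$ is the claim.
There is at most one such line. Indeed, two distinct claims $\gamma,\gamma'$
differ only in coordinate 3, so $m_1=\gamma$ and $m_2=\gamma'$ would give a noisy
profile. Let agent 3 switch to $e_\gamma(\theta)$ if there is such a line, and to
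$\theta$ otherwise. He gains at least $\delta/2$ on the menu line. His new first
coordinate differs from agent 2's, so on every reward line the profile becomes
noisy and he gains at least $1$. This contradiction completes the proof of
Theorem~\ref{main}.\qed

\subsection{Fewer Messages and Fewer Agents}\label{tight}

\begin{proposition}\label{lower}
For all $N\geq I\geq2$, there are an environment with $N$ states and a
Maskin-monotonic SCF such that every mechanism that implements it, even in pure
strategies only, gives every agent at least $N$ messages.
\end{proposition}

\begin{proof}
Let $\iota$ map $\Theta$ onto the set of agents. The alternatives are $a_\gamma$
for $\gamma\in\Theta$ and $b_{\gamma\beta}$ for $\beta\neq\gamma$. Let
$f(\gamma)=a_\gamma$, with no transfers. Set $v_i(a_\gamma,\theta)=-1$ if
$\theta=\gamma$ and $0$ otherwise. Set $v_i(b_{\gamma\beta},\theta)=0$ for
$i\neq\iota(\gamma)$, and
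\[
v_{\iota(\gamma)}(b_{\gamma\beta},\theta)=
\begin{cases}
0, & \text{if }\theta=\gamma;\\
3/2, & \text{if }\theta=\beta;\\
1/2, & \text{otherwise.}
\end{cases}
\]
We omit the normalization, which does not affect (\ref{ch}). For
$\theta\neq\gamma$, put $d_i^{\gamma\theta}=v_i(\cdot,\theta)-v_i(\cdot,\gamma)$.
Then $d_i^{\gamma\theta}(a_\gamma)=1$. Moreover, $d_i^{\gamma\theta}\leq1$ at
every alternative, except that it equals $3/2$ at $b_{\gamma\theta}$ when
$i=\iota(\gamma)$. So $f$ is Maskin-monotonic, and only agent $\iota(\gamma)$ can
challenge $\gamma$.

Take a pure-strategy equilibrium at $\gamma$ and let $i=\iota(\gamma)$. For every
$\theta\neq\gamma$, agent $i$ must have a deviation whose lottery $\ell$ satisfies
$d_i^{\gamma\theta}(\ell)>1$. For distinct $\theta,\theta'\neq\gamma$, we have
$d_i^{\gamma\theta'}(b_{\gamma\theta})=1/2$, and hence
$d_i^{\gamma\theta}+d_i^{\gamma\theta'}\leq2$ everywhere. No deviation can
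therefore serve two states. Agent $i$ needs $N-1$ messages besides his equilibrium
message.
\end{proof}

With two agents, one profile can be a unilateral deviation from two different
equilibria, a difficulty familiar from Moore and Repullo (1990) and Dutta and Sen
(1991). Transfers do not remove it for direct mechanisms.

\begin{proposition}\label{two}
There are an environment with two agents and two states and a Maskin-monotonic
SCF that no mechanism with two messages per agent implements, even in pure
strategies only. In particular, no direct mechanism implements it.
\end{proposition}

\begin{proof}
Use the preceding example with $\Theta=\{1,2\}$ and $\iota(\gamma)=\gamma$. On
$(a_1,a_2,b_{12},b_{21})$, we have $d_1^{12}=(1,-1,3/2,0)$ and
$d_2^{21}=(-1,1,0,3/2)$. Let $m^1$ and $m^2$ be pure-strategy equilibria at states
1 and 2. Agent 1's only deviation from $m^1$ must give a lottery with
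$d_1^{12}>1$, and agent 2's only deviation from $m^2$ must give one with
$d_2^{21}>1$. Neither lottery is $a_1$ or $a_2$, so $m^1$ and $m^2$ differ in both
messages. The two deviations then lead to the same profile, which is impossible
because $d_1^{12}+d_2^{21}\leq3/2$.
\end{proof}

\section{Concluding Remarks}\label{end}

In finite-state quasilinear environments with lotteries and at least three
agents, Theorem~\ref{main} is a revelation principle for full Nash
implementation. If any mechanism implements an SCF, even an infinite one and even
in pure strategies only, then the SCF is Maskin-monotonic. A direct mechanism then
implements it truthfully in mixed strategies.

Although the messages are simple, the outcome function is not. It depends on the
agents' cardinal utilities, and the transfers off the equilibrium may be large and
unbalanced. The proof also relies on independent randomization, so it does not
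cover correlated equilibria. We leave open whether direct mechanisms suffice for
correlated equilibrium, or with small or balanced transfers.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{menu}}

Type $t$ values the offer $(\ell,r-s(\ell)-c)$ at $r-c+(t-s)(\ell)$. For each
active $t$, some lottery gives $t-s$ a value above $\max_L(t-s)$. After mixing it
with a small weight on $\ell^\circ$, we may take it to be interior. Let $K$
consist of these lotteries and $\ell^\circ$. Choose $c>0$ such that
$\max_K(t-s)-c>\max_L(t-s)$ for every active $t$. Let $z^0(t)$ be a favorite offer
of type $t$ in $\{(\ell,r-s(\ell)-c):\ell\in K\}$. These offers satisfy (b) and
(c), and they satisfy (a) weakly. If there is only one type, we are done.

Otherwise, for each pair of distinct types, choose two offers that the two types
rank strictly in opposite ways. This is possible because their difference is not
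constant and the transfers are free. Let $y(t)$ be the average, over all pairs, of
a favorite of type $t$ among the two offers for that pair. Then $y$ satisfies (a)
strictly. For small $\eta>0$, the offers $z(t)=(1-\eta)z^0(t)+\eta y(t)$ have
interior lotteries and satisfy (a)--(c).\qed

\subsection{Proof of Lemma~\ref{quiet}}

(a) The first assertion follows from the definition. No coordinate of $m_I$
challenges $\gamma$, so monotonicity gives $f(\gamma)=f(m_I)$. If
$m_{1,1}=m_{j,1}=\gamma_1$, then agent 1 does not depart.

(b) Agents before $h$ report $\gamma$, and agents after $h$ agree with $\gamma$ in
coordinates $1,\dots,h$. Agent $h$ first differs from $\gamma$ in coordinate $h$.
Since $I\geq3$, the list $m_{-i}$ contains $m_h$ and another message.

(c) By (b), no agent before $i$ departs. Hence $m_i$ and $\gamma$ conform, and
$(\gamma,n)$ is quiet with claim $\gamma$. If $i\geq2$, then $\gamma=m_1$. If
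$i=1$, then all other agents report $\gamma_1$, and $f(\gamma)=f(m_I)$. In both
cases $\gamma_i=s(n)$, and $f(\gamma)$ is determined by $n$. Thus all claims on
the line are anchors, and they are challenged by the same types of agent $i$. A
conforming message $\lambda$ that is not an anchor first differs from each of them
in coordinate $i$. It therefore gives a quiet profile exactly when $\lambda_i$
does not challenge $\gamma$.\qed

\subsection{Proof of Lemma~\ref{own}}

Put $s=s(n)$ and $t=\theta_i$. Noisy profiles have interior lotteries. By
(\ref{ch}) and Lemma~\ref{quiet}(c), a type $t\neq s$ is therefore inactive
exactly when the line contains a quiet profile whose claim $t$ does not challenge.

(a) There are three cases. If $t$ is active, then $\lambda$ receives $z_n(t)$.
This is strictly better than every anchor offer and every $z_n(t')$ with
$t'\neq t$, and in particular than the offer of $\beta$.

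If $t=s$, then $\lambda$ receives an anchor offer. All anchor offers are worth $r$
to $t$, and all offers $z_n(\cdot)$ are worth less. Since $\beta$ is not an
anchor, it receives an anchor offer only if $(\beta,n)$ is quiet, in which case
$n$ is a tie.

If $t\neq s$ is inactive, then $(\lambda,n)$ is quiet by Lemma~\ref{quiet}(c), and
its lottery maximizes $t-s$. Its offer is strictly better than those of noisy
anchors, whose lotteries are interior. By Lemma~\ref{menu}(a) and (c), it is also
strictly better than every $z_n(\cdot)$. So $\beta$ does as well only if $n$ is a
tie.

In each case $\lambda$ receives a best offer. At a tie, $\varphi_i(\beta,n)=0$.
Otherwise the offer of $\beta$ is worse by at least $\delta$, and
$\rho\varphi_i(\beta,n)\leq\delta/2$. The inequality follows.

(b) Type $t$ is active, and $(\theta,n)$ is noisy by Lemma~\ref{quiet}(c). Thus
$\theta$ receives $z_n(t)$, which is better than the quiet offer by at least
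$\delta$. Finally, $\varphi_i(\beta,n)=0$ and
$\rho\varphi_i(\theta,n)\geq-\delta/2$.\qed

\subsection{Proof of Lemma~\ref{follow}}

(a) We have $\kappa(\beta,n)=k$ and $\varphi_i(\beta,n)=w(\kappa(n))-w(k)$. Let
$h=\kappa(\theta,n)\geq k$. If $h=i$, then $\kappa(n)\geq i>k$, so
$\varphi_i(\beta,n)\leq-1$ and $\varphi_i(\theta,n)=0$. If $h=k$, then
$\varphi_i(\theta,n)=w(\kappa(n))$. Otherwise $h>k$ and
$\varphi_i(\theta,n)\geq w(\kappa(n))-w(h)$. In all cases,
$\varphi_i(\theta,n)\geq\varphi_i(\beta,n)+1$.

The offer of $\theta$ is at least as good as that of $\beta$. If $\theta$
conforms, this follows from Lemma~\ref{own}(a). If it does not, then neither does
$\beta$, and the two offers are $z_n(\theta_i)$ and $z_n(\beta_i)$. Hence
$D_i(\theta,\beta;n)\geq\rho$, and
$D_i(\mu,\beta;n)\geq(1-\varepsilon)\rho-2C\varepsilon\geq\rho/2$.

(b) Let $h=\kappa(n)$. The message $m_h$ follows, and it lies in $T_1$ because
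$m_{h,1}=m_{1,1}$. So $\mu$ earns at least $\varepsilon R/N-C$, whereas $\beta$
earns at most $B+C$. Apply (\ref{R}).\qed

\subsection{Proof of Lemma~\ref{greedy}}

Set $\lambda_h=\theta_h$ for $h\leq k$. For $h>k$, let $G_h$ be the event that all
messages in $n$ agree with $\lambda$ in coordinates $1,\dots,h-1$. Choose
$\lambda_{k+1},\dots,\lambda_I$ in turn. If $\Pr(G_h)>0$, let $\lambda_h$ be a
most likely value of $m_{h,h}$ conditional on $G_h$. Otherwise choose any value
for which $(\lambda_1,\dots,\lambda_h)$ extends to a state. Each initial segment
extends to a state, so $\lambda\in T_k$.

On $G\setminus G_{k+1}$, the profile $(\lambda,n)$ has level $k$ and
$\varphi_k=0$. Therefore
\[
\E[\varphi_k(\lambda,n)\mathbf{1}_G]=\sum_{h=k+1}^{I}w(h)
\Big[\Pr\big(G_{k+1},\,\kappa(n)=h\big)-\Pr\big(G_h,\,m_{h,h}\neq\lambda_h\big)\Big].
\]
Fix $h$ with $\Pr(G_h)>0$ and an agent $j\notin\{k,h\}$. Since $G_h$ is a product
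event, $m_j$ and $m_h$ are independent conditional on it. By the choice of
$\lambda_h$,
$\Pr(m_{h,h}=m_{j,h}\mid G_h)\leq\Pr(m_{h,h}=\lambda_h\mid G_h)$. Hence
\[
\Pr(G_h,\,m_{h,h}\neq\lambda_h)\leq\Pr(G_h,\,m_{h,h}\neq m_{j,h})
\leq\Pr(G_{k+1},\,\kappa(n)=h),
\]
and every term of the sum is nonnegative.\qed

\subsection{Proof of Lemma~\ref{plan}}

The range $E(\gamma)$ may be any subset of $O(\gamma)$ of size
$|O(\gamma)|-|W(\gamma)|$. It can therefore be chosen to avoid any $|W(\gamma)|$
given states. Note that $\beta\in O(\gamma)$ if and only if $\gamma\in O(\beta)$.

\emph{Case 1: $W(\gamma)\neq\varnothing$ whenever $O(\gamma)\neq\varnothing$.} If
each such $W(\gamma)$ has at least two elements, take any $\omega,\omega'$ with
$\omega_1\neq\omega'_1$ and let every $E(\gamma)$ avoid both. Otherwise
$W(\omega)=\{\omega'\}$ for some $\omega$ and $\omega'$, and then
$\omega_1\neq\omega'_1$. Let $E(\omega')$ avoid $\omega$, and let every other
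$E(\gamma)$ avoid $\omega'$. Since $\omega'\notin O(\omega')$, no $E(\gamma)$
contains $\omega'$. A reserved line $(\alpha,\omega)$ has $\alpha\in W(\omega)$,
so $\alpha=\omega'$ and the line is not a conflict.

\emph{Case 2: Case 1 applies neither to the given numbering nor after exchanging
agents 2 and 3.} The exchange does not alter $O(\cdot)$. By monotonicity, there
are states $\alpha,\alpha'$, with $O(\alpha)$ and $O(\alpha')$ nonempty, such that
agent 3 is the sole challenger of $\alpha$ at every state in $O(\alpha)$, and
agent 2 is the sole challenger of $\alpha'$ at every state in $O(\alpha')$. In
particular, $\alpha\neq\alpha'$.

We show that $\alpha$ and $\alpha'$ differ in coordinate 2 or 3. Suppose not. Then
$\alpha_1\neq\alpha'_1$. Since $\alpha'_3=\alpha_3$ does not challenge $\alpha$,
we have $\alpha'\notin O(\alpha)$, so $f(\alpha)=f(\alpha')$. By (\ref{ch}), a
type of agent 3 challenges $\alpha$ if and only if it challenges $\alpha'$. Hence
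$O(\alpha)$ and $O(\alpha')$ are disjoint. Every state in $O(\alpha)$ must then
have first coordinate $\alpha'_1$, so $\alpha'_1$ does not challenge $\alpha$.
Symmetrically, $\alpha_1$ does not challenge $\alpha'$. The lottery $\ell^\alpha$
thus maximizes both $\alpha'_1-\alpha_1$ and its negative. This is impossible,
because the difference is not constant.

Agent 1 does not challenge $\alpha$ at any state whose outcome differs from
$f(\alpha)$, since such a state either lies in $O(\alpha)$ or has first coordinate
$\alpha_1$. The same holds for $\alpha'$. Renumber the agents so that the old
agent 1 comes second and one of the others, whose types at $\alpha$ and $\alpha'$
differ, comes first. Now no reserved line has $m_3\in\{\alpha,\alpha'\}$. Take
$\omega=\alpha$, $\omega'=\alpha'$, and any plan.\qed

\subsection{Proof of Claim~\ref{split}}

Suppose not. Then there are a state $\theta$ and equilibria $\sigma$ at $\theta$,
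along a sequence $H\to\infty$, with
\[
x=\Pr(m_1\notin T_1)>0\qquad\text{and}\qquad q=\Pr(m_{2,1}\neq m_{3,1})>0 .
\]
We suppress the index $H$. Passing to a subsequence, assume that the supports
$S_i$ are constant and that $\sigma\to\sigma^*$.

For $\lambda\in T_1$, let $b(\lambda)$ be the probability that $m_2=\lambda$ and
$(\lambda,m_3)$ is a conflict. For $\beta\in S_1\setminus T_1$, let $p(\beta)$ be
the probability that agent 1's line is not a tie for $\beta$. Then
$p(\beta)\geq q$. On the lines counted in $b(\lambda)$, switching from $\beta$ to
$\lambda$ loses at most $2C$, and $\varphi_1=0$. On all other lines,
Lemma~\ref{own}(a) applies. Since $\beta$ is optimal and $\delta/2\leq C$,
\begin{equation}\label{key}
\frac{\delta}{2}\,q\leq\frac{\delta}{2}\,p(\beta)
\leq3C\,b(\lambda)-\rho\,\E[\varphi_1(\lambda,n)] .
\end{equation}
For the message $\lambda$ given by Lemma~\ref{greedy}, this yields
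\begin{equation}\label{key2}
0<\frac{\delta}{2}\,q\leq\frac{\delta}{2}\,p(\beta)
\leq3C\,b(\lambda)\leq3C\,\sigma_2(T_1).
\end{equation}
In particular, some $\nu\in S_3$ forms a conflict with a message in $T_1$. Thus
$\nu\notin T_1$ and $\nu\notin\{\omega,\omega'\}$, so $\nu$ never receives $H$ and
earns at most $R+C$.

\emph{The limit is quiet.} Compare $\nu$ with $\mu$. On lines with $m_1\in T_1$,
the message $\nu$ does not follow, and Lemma~\ref{follow} with $k=1$ shows that
$\mu$ gains at least $\rho/2$. On other lines it loses at most $R+2C$. Hence
$(1-x)\rho/2\leq x(R+2C)$, and $x$ is bounded away from zero independently of $H$.

Next, one of $\omega,\omega'$ lies outside $T_1$. That message receives $H$
whenever $m_1\notin T_1$ and $m_2\in T_1$. Optimality of $\nu$ gives
$Hx\,\sigma_2(T_1)\leq R+2C$, so $\sigma_2(T_1)\to0$. By (\ref{key2}), $q\to0$ and
$p(\beta)\to0$ for every $\beta\in S_1\setminus T_1$.

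Under $\sigma^*$, therefore, agents 2 and 3 report a common first coordinate
$s\neq\theta_1$ with probability one, and every line of agent 1 that has positive
probability is a tie for every $\beta\in S_1\setminus T_1$. By
Lemma~\ref{quiet}(c), messages in $T_1$ also give quiet profiles on these lines.
So every profile in $\supp\sigma^*$ is quiet.

\emph{Agent 2 can challenge in the limit.} Let
$Y=\{\gamma:(\theta,\gamma)\text{ is a conflict}\}$, and apply (\ref{key}) with
$\lambda=\theta$. We have $q\geq\sigma_2(T_1)(1-\sigma_3(T_1))$ and
$b(\theta)\leq\sigma_2(T_1)\sigma_3(Y)$. Also, $\varphi_1(\theta,n)=0$ unless
$m_2,m_3\in T_1$. Dividing by $\sigma_2(T_1)$, which is positive by (\ref{key2}),
we obtain
\[
\frac{\delta}{2}\big(1-\sigma_3(T_1)\big)\leq3C\,\sigma_3(Y)+\rho I\,\sigma_3(T_1).
\]
Since $\sigma^*_3(T_1)=0$, there is $\gamma^*\in Y\cap\supp\sigma^*_3$. Thus
$\theta\in O(\gamma^*)$, and $\theta_2$ challenges $\gamma^*$.

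\emph{The contradiction.} Agent 2's payoffs do not depend on $H$, so $\sigma^*_2$
is a best response to $\sigma^*_{-2}$. Let him switch to $\theta$. On a reward
line, the profile becomes noisy because $\theta_1\neq s$, and he gains at least
$1$. On a menu line $(m_1,m_3)$, we have $m_{1,1}=s$. For
$m_2\in\supp\sigma^*_2$, both $(m_1,m_2,m_3)$ and $(m_1,m_2,\gamma^*)$ are then
quiet with claim $m_1$. By Lemma~\ref{quiet}(a), the states $m_1$, $m_3$, and
$\gamma^*$ share their first two coordinates and their outcome. Hence $\theta_2$
challenges the claim, and $(\theta,m_3)$ is reserved. By the three-agent version
of Lemma~\ref{own}(b), he gains at least $\delta/2$. The switch is strictly
profitable, a contradiction.\qed

\end{document}
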